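# Gaussian VAEs of Depth L Miss the Squared-Error Rate-Distortion Function by About log(1 + d/L) Nats in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

The rate-distortion (R-D) function of a data source can be bounded from above by training a hierarchical β-VAE with Gaussian posteriors (Yang & Mandt, 2022). We determine how tight this bound can be made under squared error, when the encoder maps, latent widths, prior and decoder are unrestricted. For every source on $\mathbb R^d$, a model with $L\ge2$ stochastic layers comes within $\log(1+d/L)+O(1)$ nats of $R(D)$. Conversely, we construct a source on $\mathbb R^d$ and a distortion level at which every such model loses at least $\log(d/L)-O(\log\log d)$ nats, even with full covariances. Up to polylogarithmic factors, one stochastic layer per data coordinate is therefore necessary and sufficient to guarantee a bounded gap.

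## 1 Introduction

To judge a lossy compressor, one would like to compare it with the rate-distortion function $R(D)$ of the data. This function is rarely known. Yang & Mandt (2022) showed that a β-VAE yields an upper bound on it, and used such bounds to exhibit about one dB of room for improvement in image compression. Their models use squared error and Gaussian posteriors, and a six-layer model gave a better bound than a two-layer one. They left open which architectures and variational distributions work best.

With unrestricted posteriors, the bound can be made exact. With Gaussian posteriors this is less clear. A wide latent space and a powerful decoder might imitate any test channel, and squared error looks like the most favorable case, since the optimal backward channel is a Gaussian kernel times a fixed measure.

We show that a gap remains even in this case, and that stochastic depth controls it. Our results are as follows.

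1. **Upper bound.** For every source on $\mathbb R^d$ under squared error, $L\ge2$ scalar Gaussian layers and a suitable prior achieve rate at most $R(D)+\log(1+d/L)+O(1)$.
2. **Lower bound.** There is a source on $\mathbb R^d$ and a distortion level at which, for all $L$, every depth-$L$ Gaussian model has rate at least $R(D)+\log(d/L)-O(\log\log d)$. The reproduction may be any point of $\mathbb R^d$.
3. **A commitment lemma.** The lower bound rests on a restriction specific to Gaussian layers. If a layer reveals little information, it cannot announce an item chosen at random from a large unstructured set. The item must already belong to a short list known to the encoder.

Section 2 fixes the setting. Sections 3 and 4 describe the two constructions, Section 5 covers related work, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Background

Logarithms are natural, and $C$ and the constants in $O(\cdot)$ are absolute. For a source $X\in\mathbb R^d$,

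$$R(D)=\inf\{I(X;Y):\ \mathbb E\|X-Y\|^2\le D\}.$$

A **Gaussian encoder of depth $L$** generates $Z=(Z_1,\dots,Z_L)$ so that each $Z_l$ is Gaussian given $(X,Z_{<l})$. Each layer may have any finite dimension. Its mean and covariance are arbitrary measurable functions of $(X,Z_{<l})$, and the covariance may be singular. This class includes the factorized and top-down posteriors of Yang and Mandt.

With a prior $Q_Z$, the model reports the rate $\mathbb E\,KL(Q_{Z|X}\|Q_Z)$. Its minimum over priors is $I(X;Z)$. The best bound available at depth $L$ is thus

$$R_L(D)=\inf\{I(X;Z):\ \mathbb E\|X-\omega(Z)\|^2\le D\},$$

where the infimum is over depth-$L$ Gaussian encoders and measurable decoders $\omega$. Data processing gives $R_L(D)\ge R(D)$.

We write $\imath(X;Y)=\log\frac{dP_{XY}}{d(P_X\otimes P_Y)}(X,Y)$ for the information density.

## 3 Upper Bound Construction

**Theorem 3.1.** *For every source on $\mathbb R^d$, every $D>0$ with $R(D)<\infty$, and every $L\ge2$,*

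$$R_L(D)\le R(D)+\log\Big(1+\frac{\min\{d,R(D)\}}{L}\Big)+C.$$

**Simulating a test channel.** The theorem follows from a statement about arbitrary channels. The overhead depends on how well $Y$ predicts the information density.

**Proposition 3.2.** *Let $X,Y$ take values in standard Borel spaces, with $I(X;Y)<\infty$. Let $S=\mathbb E|\imath(X;Y)-\beta(Y)|$ for any measurable function $\beta$. For every $L\ge2$, there are a depth-$L$ Gaussian encoder with scalar layers and a decoder $\omega$ such that $(X,\omega(Z))$ has the law of $(X,Y)$ and*

$$I(X;Z)\le I(X;Y)+\log(1+S/L)+C.$$

**Proposed method.** The first layer scatters candidate reproductions on the real line. The middle layers run a Gaussian random walk with geometrically shrinking steps. At first the walk is free. Once the encoder finds a suitable candidate at the current scale, it continues as a Brownian bridge toward that candidate. The last layer names the candidate.

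The stage at which steering began is never transmitted, which saves about $\log L$ nats. Under squared error, every nearly optimal test channel admits $S=O(d)$ (Lemma A.1).

*Remark.* The last layer has zero variance. For sources with finite second moment this is inessential. Adding small noise to that layer cannot increase $I(X;Z)$, and a decoder that rounds the layer and clips its output loses arbitrarily little distortion.

## 4 Lower Bound Construction

**Theorem 4.1.** *For every $d\ge3$, there are a source on $\mathbb R^d$ and a level $D>0$ with $R(D)\le d$ such that, for every $L\ge1$,*

$$R_L(D)\ge R(D)+\log(d/L)-C\log\log d.$$

Padding this source with zero coordinates and applying Theorem 3.1 gives the worst case in both dimension and rate.

**Corollary 4.2.** *Let $L\ge2$ and $m=\min\{d,R\}\ge3$. The supremum of $R_L(D)-R(D)$, over sources on $\mathbb R^d$ and levels $D>0$ with $R(D)\le R$, is*

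$$\log(1+m/L)\pm O(\log\log m).$$

**The source.** Let $n$ be a large multiple of 20, and set

$$u=\lceil\log n\rceil,\qquad b=u^2,\qquad s=u^{10},\qquad \epsilon=u^{-3},\qquad \sigma^2=1-\epsilon.$$

We use three ingredients.

- **Inner code.** Lemma A.2 supplies $\mathcal Q\subset\{\pm1\}^b$, whose size $q$ is a power of two with $\log q=0.4b-O(1)$. Its rate exceeds the capacity $\frac12\log2$ of the Gaussian channel at unit signal-to-noise ratio. Yet the sum of unit Gaussian kernels centered on $\mathcal Q$ is everywhere at most $1+e^{-b/100}$.
- **Outer code.** The words $v_1,\dots,v_N\in\mathcal Q^n$ form a Reed–Solomon code with $N=q^{0.95n}$. Distinct words differ in more than $n/20$ blocks.
- **Tags.** The unit vectors $e_1,\dots,e_N$ satisfy $|\langle e_j,e_{j'}\rangle|\le1/s$ for $j\ne j'$. By Hoeffding's inequality, normalized random sign vectors in dimension $\lceil6s^2\log N\rceil$ have this property with positive probability.

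One **copy** $(A,B)$ of the source is drawn in four steps.

1. Draw $J^*$ uniformly from $[N]$.
2. Independently draw a set $T\subset[n]$ of noisy blocks. With probability $1/2$, it is empty. Otherwise its size is uniform on $\{n/2,\dots,3n/4\}$, and it is uniform given its size.
3. Obtain $A$ from $v_{J^*}$ by adding independent $\mathcal N(0,I_b)$ noise to each block in $T$. The remaining blocks are called *exact*.
4. Draw $B\sim\mathcal N(4u\,e_{J^*},\sigma^2I)$ with fresh noise.

The source $X$ consists of $8u$ independent copies, and has dimension $O(nu^{23})$. Almost surely, $A$ determines $T$.

**Dual formulation.** We use a certificate in the form of Csiszár (1974), which is also the basis of Yang and Mandt's lower bound. Put $\gamma=\mathcal N(0,\sigma^2I)$. For one copy, define

$$\Lambda^A=\sum_T\Pr(T)\bigotimes_{r\notin T}\mathrm{count}_{\mathcal Q}\ \otimes\bigotimes_{r\in T}(2\pi)^{-b/2}\,\mathrm{Leb},\qquad \Lambda^B(dx)=e^{\|x\|^2/2}\gamma(dx).$$

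Let $\Lambda$ be the product of $\Lambda^A\otimes\Lambda^B$ over the copies. Set $g=dP_X/d\Lambda$ and $\mu_y(dx)=e^{-\|x-y\|^2/2}\Lambda(dx)$. Any encoder and reproduction $Y=\omega(Z)$ with finite rate and distortion satisfy

$$I(X;Z)+\tfrac12\mathbb E\|X-Y\|^2=\mathbb E[-\log g(X)]+\mathbb E\,\xi,\qquad \xi=\log\frac{dP_{X|Z}}{d\mu_Y}(X).\tag{1}$$

The test channel that reveals the planted indices has $\xi=O(1)$. We show that every Gaussian encoder has $\mathbb E\xi\ge\log(n/L)-O(\log u)$.

**Why depth is needed.** Copies with $T=\emptyset$ force the decoder to output tagged codewords. Unless it also does so for some noisy copy, the latent variable reveals too much about which copies are noisy.

For such a copy, consider an observer who sees everything except $B$ and tries to guess the output codeword after each layer. The commitment lemma, together with (1), prevents the observer from passing directly from large uncertainty to a confident guess. Some layer must leave moderate uncertainty.

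Each additional exact block eliminates a constant fraction of the rival codewords' weight on average. Moderate uncertainty at a given layer therefore occurs for only polylogarithmically many values of $|T|$. In total, the encoder can serve about $L$ of the $\Theta(n)$ noise levels, which costs $\log(n/L)$ nats.

## 5 Related Work

**Machine Learning:** Cremer et al. (2018) measured the gap caused by Gaussian posteriors and found that larger decoders reduce it. Dai & Wipf (2019) proved that, for suitable densities, it can vanish as the decoder variance tends to zero. In R-D estimation that variance is fixed by the slope of the curve, and Theorem 4.1 shows that the gap can then be unbounded.

Child (2021) observed that sufficiently deep VAEs contain autoregressive models, and documented the benefit of stochastic depth. Tzen & Raginsky (2019) studied expressiveness at infinite depth. Pareek & Risteski (2021) related encoder complexity to the invertibility of a given generator. Our lower bound is information-theoretic and allows the generator to be optimized too. Yang et al. (2023) built sources with known R-D solutions by adding Gaussian noise to a chosen distribution; our source adds noise only to a random set of blocks.

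**Information Theory:** Building on Harsha et al. (2010), Li & El Gamal (2018) used a Poisson process to simulate any channel with overhead $\log(I+1)+O(1)$. This is the case $L=2$, $\beta=0$ of Proposition 3.2, and our first layer uses their idea. Quantizing the information density appears in Sriramu & Wagner (2024). Flamich et al. (2026) characterize the one-shot rate within a constant, using an index distribution that depends on the candidate, as ours does. Li (2026) sharpens the constants.

Braverman & Garg (2014) and Li & El Gamal (2018) showed that a logarithmic overhead can be necessary. Our random noise level borrows the hidden scale parameter of those examples. Their converses concern encoders that are deterministic given shared randomness, so they do not cover VAEs, whose private noise can hide information. The role of minimum distance in our proof resembles the sharp decoding thresholds of Tillich & Zémor (2000).

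## 6 Discussions

Under squared error, no fixed stochastic depth keeps the Gaussian β-VAE bound within a constant of $R(D)$ on all sources. Width, full covariances and flexible priors do not change this. On the other hand, the unavoidable loss is only logarithmic. If such a bound is loose by many more than $\log d$ nats, the cause is something other than the Gaussian form alone, such as the networks, the prior or the training.

Our results have several limitations. Both constructions are existence results, and the encoder of Section 3 is not efficient. The hard source is artificial, and the constant multiplying $\log\log d$ is large. We do not determine whether that term is needed, or how the gap behaves below a constant.

Structured sources can need fewer layers. Suppose the coordinates are i.i.d. and an optimal scalar test channel has information-density variance $v$. Then Proposition 3.2 with constant $\beta$ bounds the gap by $\log(1+\sqrt{vd}/L)+C$. We do not know whether this is sharp for any fixed scalar source.

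## A Appendix

### A.1 Technical Prerequisites

We use the following standard facts.

- **(F1)** An information density, conditional or not, satisfies $\Pr(\imath<-t)\le e^{-t}$. Its negative part therefore has mean at most 1.
- **(F2)** An integer-valued variable $U$ has $H(U)\le\log(1+\mathbb E|U|)+2$.
- **(F3)** For probability measures $P,Q$ and an event $E$, we have $P(E)\log(1/Q(E))\le KL(P\|Q)+\log2$.
- **(F4)** (Gaussian hypercontractivity; Nelson, 1973.) Let $G,G'$ be jointly Gaussian with the same mean, the same covariance $\Sigma$, and cross-covariance $\varrho\Sigma$. Then $\Pr(G\in E,\,G'\in E)\le\Pr(G\in E)^{2/(1+|\varrho|)}$.

### A.2 Proof of the Upper Bound

**Proof of Proposition 3.2.** Put $m=L-1$ and $k(x,y)=\lceil\max\{\imath(x;y),0\}\rceil$. Write $k=am+c$ with $0\le c<m$. For a fixed input $x$, let $p_c$ be the conditional probability that $k(x,Y)$ has remainder $c$. Set $s_c=\sum_{c'\le c}p_{c'}$, with $s_{-1}=0$.

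*The encoder.* The first layer is $\mathcal N(0,1)$, independent of $X$. From it, generate an enumerated Poisson process of points $(a,\zeta,y,\theta,t)$ on $\mathbb N_0\times\mathbb R\times\mathcal Y\times[0,1]\times[0,\infty)$, with intensity

$$\tfrac12e^{am}\,d\zeta\,P_Y(dy)\,d\theta\,dt.$$

Call a point *$c$-good* if $k(x,y)=am+c$ and $\theta\le e^{\imath(x;y)-k(x,y)}$. The $c$-good points form independent processes for different $c$. Within any $\zeta$-interval of length $2e^c$, they arrive in $t$ at rate $p_c$. Their $y$-marks follow the law of $Y$ given $X=x$ and remainder $c$.

Start a walk at $W_{m-1}=0$, and let $\varphi_c$ be the $\mathcal N(0,e^{2c})$ density. At stages $c=m-1,\dots,0$, do the following.

1. If not yet committed and $p_c>0$, commit to the earliest $c$-good point with $|\zeta-W_c|\le e^c$ and $t\le t_c$, if one exists. Here $t_c\in(0,\infty]$ solves $e^{-p_ct_c}=s_{c-1}/s_c$.
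2. If $c\ge1$, emit $W_{c-1}$. When uncommitted, use the *free* transition $\mathcal N(W_c,e^{2c}-e^{2c-2})$. When committed, multiply its density by $\varphi_{c-1}(\zeta-W_{c-1})/\varphi_c(\zeta-W_c)$. The result is again a Gaussian density.

The last layer is the index of the committed point, and the decoder outputs its $y$-mark. This uses $1+(m-1)+1=L$ layers.

By induction, the encoder reaches stage $c$ uncommitted with probability $s_c$, and commits at that stage with probability $p_c$. Hence the output has law $P_{Y|X=x}$.

*The rate.* Given $x$ and the first layer, take densities of (path, index) with respect to the free-walk law times counting measure. The encoder's density, where it is nonzero, is

$$\varphi_0(\zeta-W_0)/\varphi_c(\zeta-W_c),$$

where $c$ is the commitment stage. For the prior, use the density

$$2e^{-am}\,\Pr(a\mid Y=y)\,(1+t)^{-2}\,\varphi_0(\zeta-W_0),$$

where $\Pr(a\mid Y=y)$ is the conditional law of $\lfloor k(X,Y)/m\rfloor$. By Campbell's formula, its total mass averages to one over the first layer. It therefore defines a probability law for $Z$ that does not depend on $x$.

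Since $1/\varphi_c(\zeta-W_c)\le e^c\sqrt{2\pi e}$, this prior gives

$$I(X;Z)\le\mathbb Ek+H(a\mid Y)+2\,\mathbb E\log(1+t)+C.$$

By (F1), $\mathbb Ek\le I(X;Y)+2$. The variable $a$ differs from $\lfloor\max\{\beta(Y),0\}/m\rfloor$ by at most $|\imath-\beta|/m+2$. By (F2), $H(a\mid Y)\le\log(3+S/m)+2$.

Finally,

$$\Pr(t>\tau\mid X=x)=\sum_c\big(s_ce^{-p_c\tau}-s_{c-1}\big)_+.$$

Each term is at most $p_ce^{-p_c\tau}$. A term vanishes unless $s_{c-1}<1/\tau$, because $s_c/s_{c-1}\le e^{p_c/s_{c-1}}$. The term with the largest such $c$ is at most $1/\tau$, and the others sum to at most $s_{c-1}<1/\tau$. Thus $\Pr(t>\tau)\le2/\tau$, and $\mathbb E\log(1+t)=O(1)$. ∎

**Lemma A.1.** *If $\mathbb E\|X-Y\|^2\le D$, where $D>0$, and $I(X;Y)\le R(D)+1<\infty$, then some $\beta$ gives $S\le8d+3$.*

*Proof.* Rescale so that $D=d$. Let $U$ and $U'$ be the roundings of $Y$ and $X$ to $\mathbb Z^d$. Then $\mathbb E\|U-U'\|_1\le2d$, so (F2) and concavity give $H(U-U')\le4d$. In particular, $H(U\mid X)\le4d$ and $H(U'\mid U)\le4d$.

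The reproduction $U'$ has distortion at most $D$. Hence

$$R(D)\le I(X;U,U')\le I(X;U)+4d,$$

which gives $I(X;Y\mid U)\le4d+1$. Now write

$$\imath(X;Y)=-\log P(U)+\log P(U\mid X)+\imath(X;Y\mid U).$$

Take $\beta=-\log P(U)$ and apply (F1) to the last term. ∎

**Proof of Theorem 3.1.** Apply Proposition 3.2 to test channels whose rates tend to $R(D)$. Use either Lemma A.1 or $\beta=0$, for which $S\le I(X;Y)+2$. ∎

### A.3 Two Lemmas for the Lower Bound

From here on, $n$ is sufficiently large, and *negligible* means $e^{-\Omega(u^2)}$.

**Lemma A.2 (Inner code).** *There is a set $\mathcal Q\subset\{\pm1\}^b$, whose size $q$ is a power of two with $\log q=0.4b-O(1)$, such that for every $y\in\mathbb R^b$,*

$$\sum_{v\in\mathcal Q\setminus\{\bar y\}}e^{-\|y-v\|^2/2}\le e^{-b/100}.$$

*Here $\bar y$ denotes a nearest point of $\mathcal Q$ to $y$.*

*Proof.* Draw $\lfloor e^{0.4b}\rfloor$ independent uniform sign vectors. Let $\Xi$ be the sum, over ordered 100-tuples of distinct indices, of

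$$\sup_y\prod_{i=1}^{100}e^{-\|y-v^{(i)}\|^2/2}.$$

In one coordinate the supremum equals $e^{-50+h^2/200}$, where $h$ is the sum of the 100 signs. Each of the 101 values of $h$ has probability at most $e^{-h^2/200}$. Hence $\mathbb E\Xi\le(101e^{-10})^b\le e^{-5b}$.

By Hoeffding's inequality, two words lie within Hamming distance $b/20$ with probability at most $e^{-0.405b}$. So there is a draw with $\Xi\le e^{-4b}$ in which at least half of the words have no such neighbor. Among these words, keep as many as possible subject to the number being a power of two.

Distinct retained words have squared distance at least $b/5$. Every term of the sum in the lemma is therefore at most $e^{-b/40}$. If that sum exceeded $e^{-b/100}$, we would have

$$\Xi\ge\big(e^{-b/100}-100e^{-b/40}\big)^{100}>e^{-4b},$$

a contradiction. ∎

For a tag vector $B$, define its set of **members** by $\mathcal S=\{j:\langle B,e_j\rangle\ge u\}$. Any $s$ distinct tags have $\|\sum e_j\|^2\le2s$. Therefore

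$$\gamma(\text{$s$ given distinct indices are all members})\le e^{-su^2/4}.\tag{2}$$

**Lemma A.3 (Commitment).** *Let $X=(V,B)$ be encoded by a Gaussian encoder of depth $L\le n$, and put $M=\mathbb E\,KL(P_{B|V,Z}\|\gamma)$. Let $\hat J_l\in[N]$ be any function of $(V,Z_{\le l})$, and define*

$$\mathcal H_l=\{j:\Pr(\hat J_l=j\mid X,Z_{<l})\ge n^{-14}\}.$$

*Then $|\mathcal H_l|\le n^{14}$, and*

$$\Pr\big(\exists\,l\ge1:\ \hat J_l\in\mathcal S\setminus\mathcal H_l\big)\le\frac1n+\frac{Cu^4(M+1)}{s}.$$

*Proof.* We build many weakly correlated replicas of each layer from a few samples.

Let $m=u^4$. Given $(X,Z)$, draw for each layer $l$ fresh independent samples $G_1,G_1',\dots,G_m,G_m'$ from the conditional law of $Z_l$ given $(X,Z_{<l})$. Let $\mathcal W$ consist of $V$, $Z$ and all these samples.

Reveal the samples one at a time, starting from $(V,Z)$. Using $P_{Z_l|V,Z_{<l}}$ as a variational marginal shows that a sample for layer $l$ adds at most $I(B;Z_l\mid V,Z_{<l})$ information about $B$. Consequently,

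$$\mathbb E\,KL(P_{B|\mathcal W}\|\gamma)\le M+2m\,I(B;Z\mid V)\le(2m+1)M.\tag{3}$$

By Hoeffding's inequality, there are $n^3$ vectors $\chi\in\{\pm1\}^m$ with pairwise inner products at most $m/(2u)$ in absolute value. Let $\bar G$ be the average of the $2m$ samples for layer $l$, and set

$$Z_l^\chi=\bar G+\frac{\sqrt{2m-1}}{2m}\sum_{i=1}^m\chi_i(G_i-G_i').$$

The coefficients of this combination sum to one, and so do their squares. Given $(X,Z)$, each replica therefore has the same Gaussian law as the samples. Any two replicas satisfy (F4) with $|\varrho|\le1/u$.

Substituting $Z_l^\chi$ for $Z_l$ in $\hat J_l$, for all $l$ and $\chi$, produces a list of at most $n^4$ guesses determined by $\mathcal W$. If $B\sim\gamma$ were independent of $\mathcal W$, then by (2) the list would contain $s$ distinct members with probability at most $n^{4s}e^{-su^2/4}\le e^{-s}$. By (F3) and (3),

$$\Pr(\text{the list contains $s$ distinct members})\le\frac{(2m+1)M+1}{s}.\tag{4}$$

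Put $p_l=\Pr(\hat J_l\in\mathcal S\setminus\mathcal H_l\mid X,Z_{<l})$. Condition on $(X,Z)$, and suppose that $p_l\ge n^{-2}$ for some $l$. Let $K$ count the replicas of that layer whose guess lies in $\mathcal S\setminus\mathcal H_l$. Then $\mathbb EK\ge n$, and (F4) gives

$$\mathbb EK^2\le\mathbb EK+(\mathbb EK)^2p_l^{-2/u}\le(1+e^4)(\mathbb EK)^2.$$

By the Paley–Zygmund inequality, $K\ge n/2$ with probability at least $1/250$.

Write $\pi_j=\Pr(\hat J_l=j\mid X,Z_{<l})$. By (F4) again, the probability that two replicas make the same guess outside $\mathcal H_l$ is at most

$$n^6\sum_{j\notin\mathcal H_l}\pi_j^{3/2}\le1/n.$$

So, with conditional probability at least $1/300$, the list contains at least $n/2\ge s$ distinct members. Thus $\Pr(\exists l:p_l\ge n^{-2})$ is at most 300 times the bound in (4). Layers with $p_l<n^{-2}$ contribute at most $L/n^2\le1/n$ in total. ∎

### A.4 Proof of Theorem 4.1

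**Step 1: Reduction to $\mathbb E\xi$.** In each copy, the $B$-factor of $\mu_y$ is

$$e^{\langle x,y^B\rangle-\|y^B\|^2/2}\gamma(dx)=e^{-\epsilon\|y^B\|^2/2}\,\mathcal N(\sigma^2y^B,\sigma^2I)(dx).\tag{5}$$

Let $Y^*$ equal $(v_{J^*},4u\,e_{J^*}/\sigma^2)$ in each copy, and put $D=\mathbb E\|X-Y^*\|^2$. For the encoder $Z=Y^*$, the variable $\xi$ equals the constant $64\epsilon u^3/\sigma^4=O(1)$. The same calculation gives

$$N^{-8u}e^{-\|X-Y^*\|^2/2}\le g(X)\le e^{O(1)},$$

so $\log g(X)$ is integrable. By (1), every encoder with finite rate and distortion at most $D$ satisfies

$$I(X;Z)\ge I(X;Y^*)+\mathbb E\xi-O(1)\ge R(D)+\mathbb E\xi-O(1).$$

We will prove, for every depth-$L$ Gaussian encoder of finite rate, that

$$\mathbb E\xi\ge\log(n/L)-8\log u-O(1).\tag{6}$$

This implies the theorem. Take the largest admissible $n$ for which the source fits in $\mathbb R^d$, and pad with zeros. Then $n\ge d/(C\log^{23}d)$ and $R(D)\le8u\log N\le d$. Bounded values of $d$ are covered by enlarging $C$.

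We may use the optimal decoder $Y=\mathbb E[X\mid Z]$. By Lemma A.2 and (5), any product of $A$- and $B$-factors of $\mu_y$ has mass at most 2. Hence $\Pr(\xi\le t)\le2e^t$ and $\mathbb E\xi\ge-\log2$. In proving (6), we may therefore assume that $L\le n$ and $\mathbb E\xi\le u$.

**Step 2: A comparison law.** Define $\tilde{\mathbb P}$ by keeping the law of $Z$ and, given $Z$, drawing the copies independently as follows.

- The set $T$ has its original law.
- Exact blocks are $A_r=\bar Y_r$, and noisy blocks are independent with $A_r\sim\mathcal N(Y_r,I)$.
- Independently, $B\sim\mathcal N(\sigma^2Y^B,\sigma^2I)$.

The part of $\mu_Y$ on which all exact blocks equal $\bar Y_r$ is dominated by this conditional law. The rest has mass at most $(1+e^{-b/100})^{8un}-1$, which is negligible. So for every event $E$,

$$\Pr(E,\ \xi\le t)\le e^t\big(\tilde{\mathbb P}(E)+\text{negligible}\big).\tag{7}$$

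We will cover the sample space by two events with

$$\Pr(E_1,\ \xi\le u)=O(1/u),\qquad \tilde{\mathbb P}(E_2)=O(Lu^8/n).\tag{8}$$

**Step 3: The reproduction has small offsets.** Call a copy *tame* if $\|Y^A-\bar Y^A\|^2+\|Y^B\|^2\le3u^6$, where the bar acts block by block.

Jensen's inequality gives $\mathbb E[\xi\mid Z]\ge-\log(\text{mass of }\mu_Y)$. With (5), this yields

$$\sum_{\text{copies}}\mathbb E\|Y^B\|^2\le2(u+1)/\epsilon\le4u^4.\tag{9}$$

Thus all copies have $\|Y^B\|^2\le u^6$, except with probability $O(u^{-2})$.

For the $A$-part, put $\delta_r=\min\{\|Y_r-\bar Y_r\|^2,1\}$, so that $e^{-\|Y_r-\bar Y_r\|^2/2}\le1-\delta_r/3$. Given their number, which is at least $n/4$, the exact blocks form a uniform subset. Maclaurin's inequality for symmetric means therefore bounds the mass of $\mu_Y$ by $\exp(-\sum_r\delta_r/12)$ plus a negligible term. Hence the event $\{\sum_r\delta_r>u^2,\ \xi\le u\}$ has negligible probability.

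Each $A$-coordinate satisfies $\mathbb Ee^{Y_i^2/4}\le\mathbb Ee^{X_i^2/4}=O(1)$. So all these coordinates have $|Y_i|\le u$, except with negligible probability. When both bounds hold,

$$\|Y^A-\bar Y^A\|^2\le b(u+1)^2u^2\le2u^6.$$

We put the event that some copy is not tame into $E_1$.

**Step 4: Some noisy copy is reproduced by a tagged codeword.** For each copy, let $J=J(Z)$ be the index with $v_J=\bar Y^A$, or let $J=1$ if there is none. Call the copy

- *active* if $\bar Y^A=v_J$ and $\sigma^2\langle Y^B,e_J\rangle\ge2u$;
- *clean* if, for some $j$, we have $A=v_j$ and $\langle B,e_j\rangle\ge3u$.

Under the true law, copies are independently clean with probability $1/2-o(1)$. Fewer than $2u$ are clean with probability $O(1/u)$, and we put this event into $E_1$.

We put the following three events into $E_2$.

- Some inactive copy is clean. By the Gaussian tail bound, this has negligible $\tilde{\mathbb P}$-probability.
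- At least $2u$ copies are active, and all active copies have $T=\emptyset$. Activity depends only on $Z$, so this has $\tilde{\mathbb P}$-probability at most $4^{-u}\le1/n$.
- Some active copy has $J\notin\mathcal S$, or has an exact block that disagrees with $v_J$. This has negligible $\tilde{\mathbb P}$-probability.

Outside the events collected so far, some copy is **useful**. This means that it is tame and active, $T\ne\emptyset$, $J\in\mathcal S$, and its exact blocks agree with $v_J$.

**Step 5: The observer.** Fix a copy $(A,B)$. Let $X'$ denote the other copies, and put $V=(A,X')$. For $0\le l\le L$, fix versions

$$\nu_l(j)=\tilde{\mathbb P}(J=j\mid X',Z_{\le l}),$$

with $\nu_L$ the point mass at $J$. Define

$$w_l(j)\ \propto\ \nu_l(j)\prod_{r\notin T}\mathbf 1\{A_r=v_{j,r}\}\prod_{r\in T}e^{-\|A_r-v_{j,r}\|^2/2}.$$

Normalize these weights to sum to one, leaving them zero if they all vanish. Let $\hat J_l$ be the first maximizer of $w_l$. It is a function of $(V,Z_{\le l})$, so Lemma A.3 defines sets $\mathcal H_l$. We define them for every input through the encoder's kernels.

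If the copy is useful, then $w_L(J)=1$. Let $l$ be the first index with $w_l(J)>1/2$. Then $\hat J_l=J\in\mathcal S$, and one of four cases holds.

*Case (a): $l=0$.* We bound the true probability that $T\ne\emptyset$ and $\hat J_0\in\mathcal S$. The guess $\hat J_0$ depends only on $(A,X')$. Given $(J^*,A,X')$, an index other than $J^*$ is a member with negligible probability. It remains to bound the chance of guessing $J^*$.

Condition on $T$, with $|T|=k\ge n/2$. Compare the law of $A$ given $J^*$ with the product law that is uniform on $\mathcal Q$ in exact blocks and $\mathcal N(0,2I)$ in noisy blocks. The log-likelihood ratio has variance $O(nb)$ and mean

$$(n-k)\log q+\tfrac12kb\log2\le\log N-k(0.9\log q-0.35b)\le\log N-nb/400.$$

By Chebyshev's inequality, it exceeds $\log N-u$ with probability $O(1/n)$. By a change of measure, the probability that it stays below this value and the guess is correct is at most $e^{-u}$. Case (a) thus has true probability $O(1/n)$, and we put it into $E_1$.

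*Case (b): $l\ge1$ and $J\notin\mathcal H_l$.* Factor $\mu_Y=\mu_Y^V\otimes\mu_Y^B$, and correspondingly write $\xi=\xi_V+\xi_B$, where $\xi_B=\log(dP_{B|V,Z}/d\mu_Y^B)$. We have $\mathbb E\xi_V\ge-\log2$. Using (5), (9) and $Y=\mathbb E[X\mid Z]$, we get

$$M=\mathbb E\xi_B+\tfrac12\mathbb E\|Y^B\|^2\le3u^4.$$

By Lemma A.3, case (b) has true probability $O(u^8/s)=O(u^{-2})$. We put it into $E_1$.

*Case (c): $l\ge1$, $J\in\mathcal H_l$ and $w_{l-1}(J)\le e^{-u^7}$.* Define a third law $\mathbb P^\circ$. Draw $(Z,X')$ as under $\tilde{\mathbb P}$, draw $A$ from the source model with codeword $v_J$, and draw $B\sim\gamma$ independently.

Under $\mathbb P^\circ$, Bayes' rule shows that $w_{l-1}$ is the conditional law of $J$ given $(X,Z_{<l})$. The set $\mathcal H_l$ depends only on these variables, so

$$\mathbb P^\circ\big(J\in\mathcal H_l,\ w_{l-1}(J)\le e^{-u^7}\big)\le n^{14}e^{-u^7}.$$

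For a tame active copy, condition on $(Z,X',T)$. The laws of $(A,B)$ under $\tilde{\mathbb P}$ and $\mathbb P^\circ$ agree on exact blocks. On the other coordinates, they are Gaussians with equal covariance and squared Mahalanobis distance at most $3u^6$. Their likelihood ratio thus has second moment at most $e^{3u^6}$.

By Cauchy–Schwarz, case (c) has negligible $\tilde{\mathbb P}$-probability, even after summing over $l$. We put it into $E_2$.

*Case (d): $l\ge1$ and $e^{-u^7}<w_{l-1}(J)\le1/2$.* Work under $\tilde{\mathbb P}$. Fix $l$, and condition on $(Z,X')$ with the copy active. Almost surely, $\nu_{l-1}(J)>0$.

We couple all noise levels. Draw $G_r\sim\mathcal N(Y_r,I)$ for every block. Independently form a chain $[n]=T_n\supset\dots\supset T_0=\emptyset$ by deleting one uniformly chosen element at a time. At level $k$, set $A_r=G_r$ on $T_k$ and $A_r=v_{J,r}$ elsewhere.

Let $\Delta_j$ be the set of blocks in which $v_j$ differs from $v_J$. At level $k$, the odds against $J$ are

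$$\Theta_k=\frac1{w_{l-1}(J)}-1=\sum_{j\ne J}\alpha_j\,\mathbf 1\{\Delta_j\subset T_k\},$$

where

$$\alpha_j=\frac{\nu_{l-1}(j)}{\nu_{l-1}(J)}\prod_{r\in\Delta_j}e^{(\|G_r-v_{J,r}\|^2-\|G_r-v_{j,r}\|^2)/2}.$$

The coefficients $\alpha_j$ do not depend on the chain. Since $|\Delta_j|>n/20$, each deletion removes any surviving term with probability at least $1/20$. Therefore

$$\mathbb E[\Theta_{k-1}\mid G,T_n,\dots,T_k]\le e^{-1/20}\,\Theta_k.$$

Consider the first time in the deletion process at which $\Theta_k\le e^{u^7}$. By Markov's inequality, the odds are still at least 1 after $i$ further deletions with probability at most $e^{u^7-i/20}$. So the expected number of levels with $1\le\Theta_k\le e^{u^7}$ is $O(u^7)$.

The actual size $|T|$ is drawn independently of this coupling and takes each nonzero value with probability at most $2/n$. Summing over $l$, case (d) has $\tilde{\mathbb P}$-probability $O(Lu^7/n)$. We put it into $E_2$.

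**Step 6: Conclusion.** The events $E_1$ and $E_2$ now cover the sample space, and summing over the $8u$ copies proves (8). Let $\eta=CLu^8/n$ with $C$ large. By (7), for every $t\le u$,

$$\Pr(\xi\le t)\le O(1/u)+\eta e^t.$$

Put $t_0=\log(1/\eta)\le u$. If $t_0<0$, then (6) follows from $\mathbb E\xi\ge-\log2$. Otherwise, use the last display on $[0,t_0]$ and the bound $\Pr(\xi\le t)\le2e^t$ for $t<0$. This gives

$$\mathbb E\xi\ \ge\ t_0-\int_{-\infty}^{t_0}\Pr(\xi\le t)\,dt\ \ge\ t_0-O(1),$$

which is (6). ∎
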